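\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\EE}{\mathbb E}
\newcommand{\sE}{\mathsf E}
\newcommand{\sG}{\mathsf G}
\newcommand{\tI}{\widetilde I}
\newcommand{\tD}{\widetilde D}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}

\title{Strong converse exponent of network interconversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oufkir, Yao and Berta showed that the strong converse exponent for converting one channel into another is governed by two R\'enyi capacities of H\"older dual orders. We ask what replaces this duality when one network of channels is converted into another. The resource is any finite directed network of independent finite-dimensional quantum channels, with cycles and adaptive use allowed. The target is any finite family of classical-quantum channels between its nodes. Under non-signaling assistance we determine the exact exponent in purified distance and, for classical targets, in total variation distance and the R\'enyi measures of order in $(0,1)$. The answer is a single-letter optimization over random rankings of the nodes. Each channel contributes a sandwiched R\'enyi capacity whose order is set by the probability that its sender outranks its receiver. If the targets have a common sender or a common receiver, or if there are only two nodes, entanglement attains the same exponent. Shared randomness then suffices when the links are classical-quantum and the targets classical. For other targets, shared randomness can be exponentially worse, even on a noiseless network.
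\end{abstract}

\section{Overview}

\paragraph{Introduction.}
Given enough shared randomness or entanglement, a channel $W$ can imitate a channel $T$ at any rate below the ratio of their capacities \cite{BSST}. At higher rates the success probability decays exponentially. For classical-quantum (CQ) channels and the purified distance, Oufkir, Yao and Berta \cite{OYB} found the exact exponent of the conversion $W^{\otimes n}\to T^{\otimes\lceil rn\rceil}$. Substituting $\lambda=(2-p)/p$ in their formula gives
\begin{equation}\label{eq:oyb}
\sup_{0\le\lambda\le1}\ \lambda\Big(r\,\tI_{\frac1{1+\lambda}}(T)-\tI_{\frac1{1-\lambda}}(W)\Big),
\end{equation}
where $\tI_\beta$ is the sandwiched R\'enyi capacity. A single parameter fixes both orders. Moreover, the exponent is the same under entanglement assistance (EA) and non-signaling assistance (NS), and also under shared randomness (SR) if $T$ is classical.

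Now let several parties be joined by noisy links, and ask them to imitate a different set of links. Each channel may call for its own R\'enyi order. How are these orders tied together, and does the kind of assistance still not matter?

\paragraph{Overview of results.}
Let quantum channels $W_e$, $e\in\cE$, connect a finite set of nodes, each being used $n$ times. The nodes must jointly simulate $\lceil r_dn\rceil$ uses of each CQ channel $T_d$, $d\in\cD$. Rank the nodes at random, with ties allowed. For $i\in\cE\cup\cD$ let $\lambda_i$ be the probability that the sender of $i$ ranks strictly above its receiver, and let $\Lambda$ be the polytope of all such vectors $\lambda$. We prove that the NS exponent in purified distance is
\begin{equation}\label{eq:intro}
\sup_{\lambda\in\Lambda}\Big\{\sum_{d\in\cD}r_d\lambda_d\,\tI_{\frac1{1+\lambda_d}}(T_d)-\sum_{e\in\cE}\lambda_e\,\tI_{\frac1{1-\lambda_e}}(W_e)\Big\}.
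\end{equation}
For classical targets we also treat the other two measures of \cite{OYB}; see Table~\ref{tab}.

Call the target network \emph{elementary} if all targets have the same sender, or all have the same receiver, or there are only two nodes. For elementary targets EA attains the same exponents, and so does SR if the links are CQ and the targets classical. With a common sender or receiver the ranking reduces to a potential on the nodes, and each $\lambda_i$ becomes a potential drop. The duality in \eqref{eq:oyb} then says that two parallel edges see the same drop. Beyond elementary targets the assistance matters: we give a noiseless network with NS exponent $0$ and SR exponent at least $\frac12\log2$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c|c}
\hline
Measure & Targets & Exponent & Any target network & Elementary\\\hline
Purified distance & CQ & $\sE_{1/2}$ & NS & EA, NS\\
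R\'enyi, $\alpha\in(0,1)$ & classical & $\sE_\alpha$ & NS & EA, NS\\
Total variation & classical & $\sup_{0<\alpha<1}(1-\alpha)\sE_\alpha$ & NS & EA, NS\\\hline
\end{tabular}
\caption{Exponents for a resource network of quantum channels, with $\sE_\alpha$ as in \eqref{eq:E}. SR joins the last column when the links are CQ and the targets are classical.}\label{tab}
\end{table}

\paragraph{Technical challenges.}
Applying \eqref{eq:oyb} across one cut at a time does not give the right answer. On a chain of $k$ links it can be off by a factor $k$. A tight converse has to use many R\'enyi orders at once, for protocols that are adaptive and keep quantum memory. On the achievability side, several senders lead to multiple-unicast network coding, where routing is not optimal.

\paragraph{Technical contributions.}
We bound $W^{\otimes L}$, in the completely positive order, by a weighted sum of polynomially many channels that each carry a bounded amount of information (Lemma~\ref{lem:dec}). Running $L$ copies of a protocol side by side lets us apply this bound separately to every use of every link. Counting arguments for single rankings can then be averaged, which gives a finite-blocklength H\"older inequality for networks (Proposition~\ref{prop:holder}).

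For achievability we construct an explicit non-signaling box for noiseless networks (Lemma~\ref{lem:box}). Its success probability is controlled by the cheapest way to break all cycles formed by the links and the reversed targets.

\paragraph{Related results.}
For one link, the coding exponent is due to Arimoto and to Dueck and K\"orner \cite{Arimoto,DK}, with quantum versions in \cite{MO,GW,LY}. We use these codes, and the change of measure and pinching methods of \cite{DK,MO,LY2,OYB}. We do not use the theorems of \cite{OYB}, which are the case of one link and one target. Later work treats second-order rates \cite{OB}, monotonicity of R\'enyi capacities \cite{SHT} and fully quantum simulation \cite{QCS}, all for two parties.

For classical networks, Fong and Tan \cite{FT} proved exponential strong converses when the cut-set bound is tight, and left the exact exponent open. Kosut and Kliewer \cite{KK} related such converses to edge removal. Corollary~\ref{cor:msg} gives the exponent for independent links and elementary demands.

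The idea of running many copies of a network and replacing each link across the copies comes from network equivalence theory \cite{KEM}. For noiseless links, the bound from a single ranking is of the same kind as the generalized network sharing bound \cite{KTA} and the acyclic subgraph bound of index coding \cite{BBJK}. For two links in series, Proposition~\ref{prop:holder} parallels Pietsch's composition theorem for $p$-summing operators \cite{Pietsch}, which were linked to capacities in \cite{JP}. Our box has the symmetric form used for two parties in \cite{CLMW}. Non-signaling advantages in other multi-user problems appear in \cite{GYNI,FF}.

\paragraph{Outline.}
Sections~\ref{sec:prel} and \ref{sec:prob} set up the notation and the task. Section~\ref{sec:main} states and proves the main theorems, with three lemmas deferred to the appendices. Section~\ref{sec:special} treats particular networks, and Section~\ref{sec:concl} lists open problems.

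\section{Preliminaries}\label{sec:prel}

\paragraph{Notation.}
All systems are finite-dimensional, logarithms are natural, and $|x|_+=\max\{x,0\}$. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ and the purified distance is $\mathrm{Pur}=\sqrt{1-F}$, so that $F/2\le1-\mathrm{Pur}\le F$. The sandwiched R\'enyi divergence is
\[
\tD_\beta(\rho\|\sigma)=\frac1{\beta-1}\log\Tr\big(\sigma^{\frac{1-\beta}{2\beta}}\rho\,\sigma^{\frac{1-\beta}{2\beta}}\big)^\beta .
\]
Its limit at $\beta=1$ is the relative entropy $D$, and we write $D_\beta$ for distributions. As in \cite{OYB}, $\mathtt d_\alpha(P\|Q)=1-e^{-D_\alpha(P\|Q)}$. Pinching by the eigenspaces of $\sigma$ is denoted $\cP_\sigma$. We use the pinching inequality: a positive operator is at most $v$ times its pinching into $v$ blocks.

A completely positive map $W$ from $A$ to $B$ has the unnormalized Choi operator $J_W$, and $W\preceq W'$ means $J_W\le J_{W'}$. The replacer channel $\mathcal R_\sigma$ has Choi operator $I\otimes\sigma$. For a channel $W$ and $\beta\ge1$, let
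\begin{equation}\label{eq:cap}
\tI_\beta(W)=\max_{\rho_A}\min_{\sigma_B}\tD_\beta\big(\rho_A^{1/2}J_W\rho_A^{1/2}\,\big\|\,\rho_A\otimes\sigma_B\big),\qquad \tI_\infty(W)=\sup_{\beta<\infty}\tI_\beta(W).
\end{equation}
For a CQ channel $s\mapsto T_s$ one may restrict $\rho_A$ to be diagonal. With this restriction, \eqref{eq:cap} also defines $\tI_\beta(T)$ for $\beta<1$. For $\lambda\in[0,1]$ and $f\ge0$ put
\[
\Phi_W(\lambda)=\lambda\,\tI_{\frac1{1-\lambda}}(W),\qquad E_W(f)=\max_{0\le\mu\le1}\{\mu f-\Phi_W(\mu)\}.
\]

\begin{proposition}[Known facts]\label{prop:facts}
In (i)--(iii), let $\beta\ge\frac12$, or let $\beta>0$ and all systems be classical.
\begin{enumerate}
\item[(i)] $\tD_\beta$ satisfies data processing, and $\sigma\le c\,\sigma'$ implies $\tD_\beta(\rho\|\sigma')\le\tD_\beta(\rho\|\sigma)+\log c$ \cite{Tom}.
\item[(ii)] If $\sigma$ has at most $v$ distinct eigenvalues, then $\tD_\beta(\rho\|\sigma)\le\tD_\beta(\cP_\sigma(\rho)\|\sigma)+2\log v$ \cite[Lemma 3]{HT}.
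\item[(iii)] The quantity $\min_\sigma\tD_\beta(\rho_{AB}\|\rho_A\otimes\sigma)$ is additive on product states \cite[Lemma 7]{HT}. For CQ channels, $\tI_\beta(T)=\min_\sigma\max_s\tD_\beta(T_s\|\sigma)$ \cite{Csiszar,MO}.
\item[(iv)] For $\beta>1$ and every channel, $\tI_\beta(W^{\otimes L})=L\,\tI_\beta(W)$ \cite{GW}.
\item[(v)] $\Phi_W$ is continuous, nondecreasing and convex on $[0,1]$.
\item[(vi)] For $f\ge0$, $\eps>0$ and all large $\ell$, there is an EA code for $W^{\otimes\ell}$ with $\lceil e^{\ell f}\rceil+1$ messages and average success probability at least $e^{-\ell(E_W(f)+\eps)}$ \cite[Theorem 6]{LY}. If $W$ is CQ, no assistance is needed \cite{MO}.
\item[(vii)] Let $M$ be an integer and let $\sigma$, $\tau_s$ be states with $\tau_s\le M\sigma$ for all $s$. Some EA protocol with $M$ noiseless messages turns every input $s$ into an output state $\ge(1-1/e)\tau_s$. For classical states SR suffices \cite[Propositions 2.1 and 4.1]{OFB}.
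\end{enumerate}
\end{proposition}

To see the convexity in (v), note that $\psi(t)=t\,\tI_{1+t}(W)$ is a maximum of limits of cumulant generating functions \cite[Proposition 8]{HT}. So $\psi$ is convex, and so is its perspective $\Phi_W(\lambda)=(1-\lambda)\psi(\lambda/(1-\lambda))$.

\begin{lemma}[{\cite[Lemma 1]{HT}}]\label{lem:univ}
Let $v=(L+1)^{|A|^2}$. The permutation invariant operators on $A^L$ form a space of dimension at most $v$. There is a permutation invariant state $\omega$ such that $X\le v\Tr[X]\,\omega$ for every permutation invariant $X\ge0$.
\end{lemma}

This \emph{universal state} has full rank and at most $v$ distinct eigenvalues. If $A$ is classical we use its diagonal part, which has the same properties among diagonal operators.

\section{Problem formulation}\label{sec:prob}

\paragraph{Networks.}
There are finite sets $\cV$ of nodes, $\cE$ of links and $\cD$ of targets. Each $i\in\cE\cup\cD$ has a sender $a_i\in\cV$ and a receiver $b_i\ne a_i$. Parallel edges and cycles are allowed. Link $e$ carries a quantum channel $W_e$, and we abbreviate $\Phi_e=\Phi_{W_e}$. Target $d$ is a CQ channel $T_d$ with input alphabet $\mathcal S_d$, output system $Z_d$ and rate $r_d\ge0$.

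A \emph{ranking} is a function $h:\cV\to\mathbb R$. We say that $i$ \emph{descends} if $h(a_i)>h(b_i)$. The polytope $\Lambda\subseteq[0,1]^{\cE\cup\cD}$ is the convex hull of the indicator vectors of the sets of descending edges.

\paragraph{Strategies.}
At the start, each $a_d$ receives a string $s_d\in\mathcal S_d^{\lceil r_dn\rceil}$. In each of $n$ rounds, every node emits inputs to its outgoing links and then receives the outputs of its incoming links. We call one use of one link a \emph{slot}. At the end, each $b_d$ emits $\lceil r_dn\rceil$ copies of $Z_d$, which are classical if $T_d$ is.

A \emph{local strategy} of a node is a causal process with quantum memory on that node's ports, that is, a quantum comb \cite{CDP}. We identify strategies with their Choi operators and consider three classes.
\begin{itemize}
\item SR consists of the convex combinations of tensor products of local strategies.
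\item EA consists of local strategies that start from an arbitrary joint state of the nodes.
\item NS consists of the positive semidefinite \emph{affine} combinations of tensor products of local strategies.
\end{itemize}
Every state is an affine combination of product states, so $\mathrm{SR}\subseteq\mathrm{EA}\subseteq\mathrm{NS}$. The last class expresses that no node can affect the others by any adaptive use of its own ports (cf.\ \cite{Gutoski,GWAN}). For one link and one target it is the class of non-signaling superchannels of \cite{OYB}, by \cite{Gutoski}.

Filling the slots of an NS strategy with channels produces a channel. The result is linear in each slot and, by positivity, monotone for $\preceq$. The class NS is closed under mixing, under running strategies side by side, and under EA processing of the ports. Indeed, these operations preserve positivity and send products of local strategies to affine combinations of such products.

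\paragraph{Performance.}
For $s=(s_d)_d$, let $\cM_s$ be the joint output state when the slots hold the channels $W_e$. Let $T_s$ be the ideal output, the tensor product of the target outputs over all letters of $s$. For a class $\mathcal A$ and a measure $\mathrm{dist}$, define
\[
\Succ^{\mathcal A}_{\rm dist}(n)=\sup_{\Theta\in\mathcal A}\ \min_s\ \big(1-\mathrm{dist}(T_s,\cM_s)\big).
\]

\section{Networks of channels}\label{sec:main}

For $\alpha\in(0,1)$ put $\kappa=(1-\alpha)/\alpha$ and
\begin{equation}\label{eq:E}
\sE_\alpha=\sup_{\lambda\in\Lambda}\Big\{\sum_{d\in\cD}r_d\lambda_d\,\tI_{\frac1{1+\kappa\lambda_d}}(T_d)-\sum_{e\in\cE}\Phi_e(\lambda_e)\Big\}.
\end{equation}
Throughout, $\alpha=\frac12$ unless all targets are classical. Note that $\sE_{1/2}$ is \eqref{eq:intro}.

\begin{theorem}\label{thm:ns}
For every network of quantum links and CQ targets, and all rates $r_d\ge0$,
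\[
\lim_{n\to\infty}-\tfrac1n\log\Succ^{\rm NS}_{\rm Pur}(n)=\sE_{1/2}.
\]
If all targets are classical, then in addition, for every $\alpha\in(0,1)$,
\[
\lim_{n\to\infty}-\tfrac1n\log\Succ^{\rm NS}_{\mathtt d_\alpha}(n)=\sE_\alpha,\qquad
\lim_{n\to\infty}-\tfrac1n\log\Succ^{\rm NS}_{\rm TV}(n)=\sup_{0<\alpha<1}(1-\alpha)\sE_\alpha .
\]
\end{theorem}

\begin{theorem}\label{thm:ea}
If the target network is elementary, Theorem~\ref{thm:ns} also holds with EA in place of NS. If moreover all links are CQ and all targets are classical, it holds with SR.
\end{theorem}

We prove the converse for NS, which covers both theorems, and then construct strategies in the stated classes.

\subsection{Converse}

The following decomposition is proved in Appendix~\ref{app:dec}.

\begin{lemma}\label{lem:dec}
Let $W$ be a channel from $A$ to $B$, let $L\in\mathbb N$ and $v=(L+1)^{|A|^2|B|^2}$. There are a state $\omega_B$ on $B^L$, at most $v$ channels $S_j$, and numbers $w_j,M_j>0$ such that
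\[
W^{\otimes L}\preceq\sum_jw_jS_j,\qquad S_j\preceq M_j\mathcal R_{\omega_B},\qquad w_jM_j^\lambda\le2v^3e^{L\Phi_W(\lambda)}\quad\text{for all }\lambda\in[0,1].
\]
\end{lemma}

It yields a bound on the probability that all receivers pass tests that depend on the inputs.

\begin{proposition}\label{prop:holder}
Let the inputs $s_d$ be independent random variables over arbitrary finite alphabets. Let $0\le Q_d(s_d)\le I$ be operators on the output of target $d$ with $\EE\,Q_d(s_d)\le\mu_dI$ and $\mu_d>0$. For every $n$-round NS strategy and every $\lambda\in\Lambda$,
\begin{equation}\label{eq:holder}
\EE\Tr\Big[\cM_s\bigotimes_dQ_d(s_d)\Big]\le\prod_d\mu_d^{\lambda_d}\cdot\exp\Big(n\sum_e\Phi_e(\lambda_e)\Big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: one ranking.} Fix a ranking $h$. Fill the slots of descending links with replacers and the other slots with arbitrary channels. We claim that the left side of \eqref{eq:holder} is then at most $\prod_{d\text{ descends}}\mu_d$.

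For any real $c$, every link that leaves $U=\{u\in\cV:h(u)\ge c\}$ descends. For a product of local strategies, the joint output of the nodes outside $U$ therefore does not depend on the inputs given to $U$. This property is linear in the strategy, so it holds for NS.

Bound the tests of the non-descending targets by $I$. List the descending targets as $d_1,\dots,d_q$ with $h(a_{d_1})\ge\dots\ge h(a_{d_q})$. The receivers of $d_i,\dots,d_q$ all rank strictly below $a_{d_i}$, so their joint output does not depend on $s_{d_i}$. Averaging over $s_{d_1}$ thus removes the first test at the price of a factor $\mu_{d_1}$. Averaging next over $s_{d_2}$, and so on, proves the claim.

\emph{Step 2: many copies.} Let $p$ be the left side of \eqref{eq:holder}. Run $L$ copies of the strategy side by side, with independent inputs and product tests. This is an NS strategy whose slot $k=(e,t)$ holds $W_e^{\otimes L}$. It passes the tests with probability $p^L$, and $\mu_d$ is replaced by $\mu_d^L$.

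Apply Lemma~\ref{lem:dec} in every slot. By linearity and monotonicity,
\[
p^L\le\sum_{\mathbf j}\ p(\mathbf j)\prod_kw_{j_k},
\]
where $p(\mathbf j)$ is the passing probability when slot $k$ holds $S_{j_k}$. For any ranking, use $S_{j_k}\preceq M_{j_k}\mathcal R_{\omega_B}$ in the descending slots and then Step 1. This gives
\[
p(\mathbf j)\le\prod_{k\text{ descends}}M_{j_k}\prod_{d\text{ descends}}\mu_d^L .
\]
Take the geometric mean of these bounds over a random ranking that realizes $\lambda$. We obtain $p(\mathbf j)\le\prod_{k=(e,t)}M_{j_k}^{\lambda_e}\prod_d\mu_d^{L\lambda_d}$. With $v_e$ the constant of Lemma~\ref{lem:dec} for $W_e$, it follows that
\[
p^L\le\prod_e\big(2v_e^4\,e^{L\Phi_e(\lambda_e)}\big)^n\prod_d\mu_d^{L\lambda_d}.
\]
Since $n$ is fixed and $v_e$ is polynomial in $L$, taking $L$-th roots and letting $L\to\infty$ proves \eqref{eq:holder}.
\end{proof}

The tests come from the next lemma, proved in Appendix~\ref{app:test}. For a string $s$ we write $T_s$ for the product output.

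\begin{lemma}\label{lem:test}
Let $T$ be CQ, let $\lambda\in[0,1]$ and $\kappa>0$, with $\kappa=1$ unless $T$ is classical. Put $\beta=1/(1+\kappa\lambda)$. For every $m$ there are a random string $s\in\mathcal S^m$ and operators $H_s$ on $Z^m$, diagonal if $T$ is classical, such that
\[
I\le H_s\le e^{O(m)}I,\qquad\EE H_s\le2I,\qquad\big(\EE\Tr[T_sH_s^{-\kappa\lambda}]\big)^{1/\kappa}\le\poly(m)\,e^{-m\lambda\tI_\beta(T)} .
\]
\end{lemma}

\begin{proof}[Proof of the converse in Theorems~\ref{thm:ns} and \ref{thm:ea}]
Fix $\lambda\in\Lambda$. Apply Lemma~\ref{lem:test} independently to each target, with $m=\lceil r_dn\rceil$ and parameter $\lambda_d$. Put $G_s=\bigotimes_dH_{d,s_d}^{\lambda_d}$.

Let $Q_{d,j}(s_d)$ be the spectral projector of $H_{d,s_d}$ for $[e^j,\infty)$. Then $\EE\,Q_{d,j}(s_d)\le2e^{-j}I$ and
\[
H_{d,s_d}^{\lambda_d}\le\sum_{j=0}^{O(n)}e^{\lambda_d(j+1)}Q_{d,j}(s_d).
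\]
Expanding the tensor product and applying Proposition~\ref{prop:holder} to each term gives
\begin{equation}\label{eq:MG}
\EE\Tr[\cM_sG_s]\le\poly(n)\exp\Big(n\sum_e\Phi_e(\lambda_e)\Big).
\end{equation}

For classical targets let $B_s=\sum_zT_s(z)^\alpha\cM_s(z)^{1-\alpha}$. Since $\kappa\alpha=1-\alpha$, H\"older's inequality over the pair $(s,z)$ gives
\[
\EE B_s\le\big(\EE\Tr[\cM_sG_s]\big)^{1-\alpha}\big(\EE\Tr[T_sG_s^{-\kappa}]\big)^\alpha .
\]
For CQ targets the same holds with $\alpha=\frac12$ and $B_s=\sqrt{F(T_s,\cM_s)}$, because measuring in an eigenbasis of $G_s$ does not decrease the fidelity. The last expectation factorizes over $d$. By \eqref{eq:MG} and Lemma~\ref{lem:test},
\[
\min_sB_s^{\frac1{1-\alpha}}\le\poly(n)\exp\Big(-n\Big[\sum_dr_d\lambda_d\,\tI_{\frac1{1+\kappa\lambda_d}}(T_d)-\sum_e\Phi_e(\lambda_e)\Big]\Big),
\]
uniformly over NS strategies. Finally, $1-\mathrm{Pur}\le B_s^2$ for $\alpha=\frac12$, while for classical targets $1-\mathtt d_\alpha=B_s^{1/(1-\alpha)}$ and $1-\mathrm{TV}\le B_s$. Let $n\to\infty$, then optimize over $\lambda$ and, for TV, over $\alpha$.
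\end{proof}

\subsection{Achievability}

We first send messages through the network. For rates $R\in[0,\infty)^{\cD}$ and $f\in[0,\infty)^{\cE}$, define
\[
\sG(R)=\max_{\lambda\in\Lambda}\Big\{\sum_d\lambda_dR_d-\sum_e\Phi_e(\lambda_e)\Big\},\qquad
\Delta(R,f)=\max_{\lambda\in\Lambda}\Big\{\sum_d\lambda_dR_d-\sum_e\lambda_ef_e\Big\}.
\]
The function $\sG$ is convex, nondecreasing and $1$-Lipschitz in the $\ell_1$ norm. We say that a strategy \emph{delivers $R$ with probability $p$} if, for every tuple of messages from sets of sizes $\lceil e^{nR_d}\rceil$ held by the $a_d$, all $b_d$ output their messages simultaneously with probability at least $p$.

The noiseless case is proved in Appendix~\ref{app:box}.

\begin{lemma}\label{lem:box}
Fix $R$, $f$ and an integer $K>|\cV|(|\cD|+1)$, and let $\ell=\lfloor n/K\rfloor$. Suppose that each link $e$ is a noiseless classical channel with $\lceil e^{\ell f_e}\rceil+1$ symbols. Then a classical NS strategy with $K$ rounds delivers $R$ with probability $c\,e^{-n\Delta(R,f)-Cn/K}$. Here $c>0$ does not depend on $n$, and $C$ depends on neither $n$ nor $K$. If the target network is elementary, an SR strategy does the same.
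\end{lemma}

\begin{proposition}\label{prop:msg}
For every $R$, $\eps>0$ and all large $n$, an $n$-round NS strategy over the links $W_e$ delivers $R$ with probability $e^{-n(\sG(R)+\eps)}$. For an elementary target network the strategy can be chosen in EA, and in SR if the links are also CQ.
\end{proposition}

\begin{proof}
Fix $f$, $K$ and $\eps'>0$, and use $K$ blocks of $\ell=\lfloor n/K\rfloor$ rounds. In each block, run on each link the code of Proposition~\ref{prop:facts}(vi) at rate $f_e$, with the messages relabeled by a fresh shared random cyclic shift. The coded link is a classical channel that dominates $e^{-\ell(E_{W_e}(f_e)+\eps')}$ times the identity.

Run the strategy of Lemma~\ref{lem:box} over the coded links. By monotonicity, it delivers $R$ with exponent at most
\[
\sum_eE_{W_e}(f_e)+\Delta(R,f)+|\cE|\eps'+C/K+o(1).
\]
It remains to optimize over $f$. The $\Phi_e$ are convex and continuous, so Sion's minimax theorem \cite{Sion} gives
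\begin{align*}
\inf_{f\ge0}\Big\{\sum_eE_{W_e}(f_e)+\Delta(R,f)\Big\}
&=\max_{\lambda\in\Lambda,\ \mu\in[0,1]^{\cE}}\ \inf_{f\ge0}\Big\{\sum_d\lambda_dR_d+\sum_e\big[(\mu_e-\lambda_e)f_e-\Phi_e(\mu_e)\big]\Big\}\\
&=\sG(R).
\end{align*}
In the last step, the infimum is finite only if $\mu_e\ge\lambda_e$ for all $e$, and $\mu_e=\lambda_e$ is optimal because $\Phi_e$ is nondecreasing. Choose $f$ nearly optimal, then $K$ large and $\eps'$ small.
\end{proof}

\begin{proof}[Proof of the achievability in Theorems~\ref{thm:ns} and \ref{thm:ea}]
Fix $m\in\mathbb N$ and $\eps>0$. Let $\omega_d$ be the universal state on $Z_d^m$, with constant $v_d$. Put $\delta_m=\frac1m\sum_dr_d\log v_d$, which tends to $0$ as $m\to\infty$.

\emph{Step 1: pinching.} Split $s_d$ into $k_d=r_dn/m+O(1)$ words $u\in\mathcal S_d^m$. If necessary, pad the last word and discard the extra outputs, which increases none of the distances. In a joint eigenbasis, which may depend on $u$, the commuting states $\cP_{\omega_d}(T_{d,u})$ and $\omega_d$ are distributions $p_{d,u}$ and $q_{d,u}$. Let $\widehat T_s$ be the tensor product of the pinched states over all words of $s$. For classical targets $\widehat T_s=T_s$.

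Let $P_d$ be the empirical distribution of the words of $s_d$. The tuple $P=(P_d)_d$ takes polynomially many values. Given $P$, consider families $\nu=(\nu_{d,u})$ of distributions with $\nu_{d,u}$ supported within the support of $p_{d,u}$, and define
\[
A(\nu)=\sum_d\frac{r_d}m\,\EE_{u\sim P_d}D(\nu_{d,u}\|p_{d,u}),\qquad
R_d(\nu)=\frac{r_d}m\,\EE_{u\sim P_d}D(\nu_{d,u}\|q_{d,u}).
\]
These are convex continuous functions on a compact convex set, bounded independently of $P$ and $n$. For each $P$ we fix one $\nu$, to be chosen in Step 4.

\emph{Step 2: auxiliary states.} For $s_d$ of type $P_d$, take the product of the $\nu_{d,u}$ along its words. Condition it on the event that its log-likelihood ratios against the products of the $p_{d,u}$ and of the $q_{d,u}$ each exceed their mean by at most $n^{2/3}$. Call the result $\tau_{d,s_d}$, viewed as a state diagonal in the product of the chosen bases.

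The variances per word are bounded uniformly in $\nu$, because the alphabets are finite. By Chebyshev's inequality, the event has probability at least $\frac12$ for large $n$. Hence, with $\tau_s=\bigotimes_d\tau_{d,s_d}$ and uniformly in $P$ and $\nu$,
\begin{equation}\label{eq:tau}
\tau_{d,s_d}\le e^{nR_d(\nu)+o(n)}\,\omega_d^{\otimes k_d},\qquad
\widehat T_s\ge x\,\tau_s,\quad\text{where }x=e^{-nA(\nu)-o(n)} .
\end{equation}
For inputs of any other type set $\tau_{d,s_d}=\omega_d^{\otimes k_d}$.

\emph{Step 3: the strategy.} The nodes use shared randomness to guess $P$ uniformly. They round $R(\nu)$ up to a point $R'$ of a fixed finite grid, with $R_d(\nu)+\eps\le R'_d\le R_d(\nu)+2\eps$. Each pair $a_d,b_d$ runs the protocol of Proposition~\ref{prop:facts}(vii) for the states $\tau_{d,s_d}$, with $\lceil e^{nR'_d}\rceil$ messages. The messages are carried by the strategy of Proposition~\ref{prop:msg}, using independent resources. As the grid is finite, one threshold for $n$ serves all $P$.

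Keeping only the event that the guess is right and all messages arrive, we obtain for every $s$
\begin{equation}\label{eq:dom}
\cM_s\ge y\,\tau_s,\quad\text{where }y=e^{-n(\sG(R(\nu))+(2|\cD|+1)\eps)-o(n)} .
\end{equation}
Here $\nu$ belongs to the true type of $s$. The strategy lies in NS, and in EA or SR under the assumptions of Theorem~\ref{thm:ea}.

For classical targets, \eqref{eq:tau} and \eqref{eq:dom} give
\begin{equation}\label{eq:cl}
1-\mathtt d_\alpha(T_s\|\cM_s)\ge x^{1/\kappa}y,\qquad1-\mathrm{TV}(T_s,\cM_s)\ge\min\{x,y\}.
\end{equation}
For CQ targets, $\widehat T_s$ is an average of $N\le\prod_dv_d^{k_d}=e^{n\delta_m+O(1)}$ conjugates of $T_s$ by unitaries that commute with $\tau_s$. The inequality $\Tr\sqrt{X+Y}\le\Tr\sqrt X+\Tr\sqrt Y$ then gives $F(\widehat T_s,\tau_s)\le NF(T_s,\tau_s)$, as in \cite{LY2}. Therefore
\begin{equation}\label{eq:qu}
F(T_s,\cM_s)\ge yF(T_s,\tau_s)\ge xy/N .
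\end{equation}

\emph{Step 4: choice of $\nu$.} Let $\beta_d=1/(1+\kappa\lambda_d)$. The variational formula for the R\'enyi divergence \cite{vEH} states that
\[
\min_{\nu'}\{D(\nu'\|p)/\kappa+\lambda_dD(\nu'\|q)\}=\lambda_dD_{\beta_d}(p\|q).
\]
Let $\sigma$ attain the minimum in the formula for $\tI_{\beta_d}(T_d)$ in Proposition~\ref{prop:facts}(iii). Since $\sigma^{\otimes m}\le v_d\omega_d$, part (i) gives
\[
D_{\beta_d}(p_{d,u}\|q_{d,u})\le\tD_{\beta_d}(T_{d,u}\|\omega_d)\le m\,\tI_{\beta_d}(T_d)+\log v_d .
\]
The function $A(\nu)/\kappa+\sum_d\lambda_dR_d(\nu)-\sum_e\Phi_e(\lambda_e)$ is convex in $\nu$ and concave in $\lambda$. Sion's theorem and the last two displays give, for every $P$,
\begin{equation}\label{eq:mm}
\min_\nu\{A(\nu)/\kappa+\sG(R(\nu))\}\le\sE_\alpha+\delta_m .
\end{equation}
For $\mathtt d_\alpha$ and for the purified distance, choose $\nu$ to attain this minimum.

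For TV, choose $\nu$ to minimize $\max\{A(\nu),\sG(R(\nu))\}$. Both entries are convex in $\nu$. By Sion's theorem and continuity in $\alpha$, the minimum equals
\[
\sup_{0<\alpha<1}\ \min_\nu\{\alpha A(\nu)+(1-\alpha)\sG(R(\nu))\},
\]
and by \eqref{eq:mm} this is at most $\sup_\alpha(1-\alpha)\sE_\alpha+\delta_m$.

Inserting these choices in \eqref{eq:cl} and \eqref{eq:qu} shows that each exponent exceeds its claimed value by at most $2\delta_m+(2|\cD|+1)\eps$. Let $\eps\to0$ and $m\to\infty$.
\end{proof}

\section{Special networks}\label{sec:special}

\paragraph{Message transmission.}
The two main propositions also settle a coding problem without any assistance.

\begin{corollary}\label{cor:msg}
Let the links be CQ and the pairs $(a_d,b_d)$ elementary. Suppose independent uniform messages of sizes $\lceil e^{nR_d}\rceil$ are sent from $a_d$ to $b_d$ by an unassisted code. The optimal probability that all arrive is $e^{-n\sG(R)+o(n)}$.
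\end{corollary}

\begin{proof}
For the converse take $Q_d(s_d)=|s_d\rangle\langle s_d|$ in Proposition~\ref{prop:holder}. For achievability fix the shared randomness in Proposition~\ref{prop:msg} to its best value.
\end{proof}

\paragraph{A common sender or receiver.}
Here the polytope $\Lambda$ can be replaced by one number per node.

\begin{corollary}\label{cor:pot}
If all targets have the same sender, or all have the same receiver, the supremum in \eqref{eq:E} may be restricted to $\lambda_i=|\pi(a_i)-\pi(b_i)|_+$, where $\pi:\cV\to[0,1]$.
\end{corollary}

\begin{proof}
Such a vector lies in $\Lambda$: take $h=\mathbf 1\{\pi>\theta\}$ with $\theta$ uniform on $[0,1]$. Conversely, let a random ranking $h$ realize $\lambda$. Put $\pi(u)=\Pr[h(u)\ge h(a)]$ for a common sender $a$, and $\pi(u)=\Pr[h(u)>h(b)]$ for a common receiver $b$. Then $\pi(a_d)-\pi(b_d)=\lambda_d$ for every target, and $\pi(a_e)-\pi(b_e)\le\lambda_e$ for every link. The claim follows because $\Phi_e$ is nondecreasing.
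\end{proof}

For example, let $k$ copies of $W$ be placed in series, with one target $T$ between the two ends. By convexity of $\Phi_W$, the drop is best divided equally among the links. Hence
\[
\sE_{1/2}=\sup_{0\le\lambda\le1}\lambda\Big(r\,\tI_{\frac1{1+\lambda}}(T)-\tI_{\frac k{k-\lambda}}(W)\Big).
\]
A single cut gives only the case $k=1$, which is \eqref{eq:oyb}. For messages of rate $R$ the exponent is $k\max_{0\le\mu\le1/k}\{\mu R-\Phi_W(\mu)\}$. This equals $kE_W(R)$ whenever the maximum defining $E_W(R)$ is attained at some $\mu\le1/k$.

\paragraph{Two-way conversion.}
Let two nodes convert $W$ into $T$ at rate $r$ in one direction, and $W'$ into $T'$ at rate $r'$ in the other. At most one node can outrank the other, so
\[
\sE_{1/2}=\sup_{\substack{\lambda,\lambda'\ge0\\\lambda+\lambda'\le1}}\Big\{\lambda\Big(r\,\tI_{\frac1{1+\lambda}}(T)-\tI_{\frac1{1-\lambda}}(W)\Big)+\lambda'\Big(r'\,\tI_{\frac1{1+\lambda'}}(T')-\tI_{\frac1{1-\lambda'}}(W')\Big)\Big\}.
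\]
This can be strictly smaller than the sum of the two one-way exponents. For useless links and noiseless targets it is their maximum.

\paragraph{Shared randomness is not always enough.}
Consider the network form of the pentagon index coding problem \cite{BBJK,Riis}. The nodes are $c$, $c'$ and $a_i,b_i$ for $i\in\mathbb Z_5$. There are noiseless one-bit links $a_i\to b_{i-1}$, $a_i\to b_{i+1}$, $a_i\to c$ and $c'\to b_i$, and a noiseless two-bit link $c\to c'$. Target $i$ is a noiseless bit from $a_i$ to $b_i$, at rate $1$.

\begin{proposition}
For this network and each of the three measures, the NS exponent is $0$, while $\Succ^{\rm SR}_{\rm dist}(n)\le2^{-n/2}$.
\end{proposition}

\begin{proof}
All R\'enyi capacities of a noiseless classical channel coincide. For NS it therefore suffices to show that, in any ranking, the descending targets number at most the total bits of the descending links.

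Charge a descending target $i$ to a descending link that leaves $a_i$, or to the link $c'\to b_i$ if it descends, whenever this is possible. No link is charged twice. Every uncharged descending target satisfies $h(c)\ge h(a_i)>h(b_i)\ge h(c')$. So if one exists, the two-bit link descends. Two uncharged descending targets cannot be adjacent, since that would give
\[
h(a_i)\le h(b_{i+1})<h(a_{i+1})\le h(b_i)<h(a_i).
\]
There are thus at most two of them, and the NS exponent is $0$.

For SR, each measure of success is at most the average probability that all five strings arrive. We may then assume the strategy is deterministic. Fix one of the $2^{2n}$ transcripts on $c\to c'$, and let $(X_i)$ be uniform on the inputs that produce it and are decoded correctly. Each $X_i$ is a function of $X_{i-1}$ and $X_{i+1}$.

The known entropy argument for the pentagon \cite{Riis} now applies. Let $H$ be the joint entropy in bits. Then $H=H(X_1X_3X_4)\le n+H(X_3X_4)$. By submodularity,
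\[
H+H(X_3X_4)\le H(X_2X_3X_4)+H(X_3X_4X_5)\le4n .
\]
So $H\le5n/2$, and at most $2^{2n}\cdot2^{5n/2}$ of the $2^{5n}$ inputs are decoded correctly.
\end{proof}

\section{Conclusion}\label{sec:concl}

We determined the non-signaling strong converse exponent for converting a network of independent quantum channels into a network of CQ channels. The H\"older duality of \cite{OYB} is the two-node, one-way case of the constraint $\lambda\in\Lambda$. The agreement between the assistance classes extends to elementary targets, but fails for shared randomness in general.

For non-elementary targets, we have only lower bounds on the SR and EA exponents, and we do not know whether EA can differ from NS. We have also not treated fully quantum targets, the trace distance for CQ targets, or links with broadcast or interference.

\appendix

\section{Decomposition of a tensor power channel}\label{app:dec}

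\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Let $J=J_W^{\otimes L}$, and let $\omega_A,\omega_B$ be the universal states on $A^L$ and $B^L$. Pinch $J$ by the products of their eigenprojectors and diagonalize each block. The result is $\sum_jt_jP_j$ with $t_j>0$. The $P_j$ are nonzero, mutually orthogonal, permutation invariant projectors, each contained in one product of eigenspaces. By Lemma~\ref{lem:univ} there are at most $v$ blocks and at most $v$ projectors. The pinching inequality gives $J\le v\sum_jt_jP_j$.

Fix $j$, and let $x$ and $y$ be the eigenvalues of $\omega_A$ and $\omega_B$ on $P_j$. Put
\[
p_j=\Tr\big[P_j\,\omega_A^{1/2}J\omega_A^{1/2}\big]=x\,t_j\Tr P_j,\qquad
q_j=\Tr[P_j(\omega_A\otimes\omega_B)]=xy\Tr P_j\le1 .
\]
The operator $\Tr_{B^L}P_j$ is permutation invariant and supported in the $x$-eigenspace of $\omega_A$. Lemma~\ref{lem:univ} therefore gives $\Tr_{B^L}P_j\le vx\Tr[P_j]\,I$. So $K_j=P_j/(vx\Tr P_j)$ satisfies $\Tr_{B^L}K_j\le I$, and
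\[
J_{S_j}=K_j+(I-\Tr_{B^L}K_j)\otimes\omega_B
\]
defines a channel $S_j$. From $P_j\le I\otimes\omega_B/y$ we get $J_{S_j}\le M_jI\otimes\omega_B$ with $M_j=2/q_j$. From $t_jP_j=vp_jK_j$ we get $J\le\sum_jw_jJ_{S_j}$ with $w_j=v^2p_j$.

It remains to bound $p_j$. Let $\lambda\in(0,1)$ and $\beta=1/(1-\lambda)$. By Proposition~\ref{prop:facts}(iv), some state $\sigma$ on $B^L$ satisfies
\[
\tD_\beta\big(\omega_A^{1/2}J\omega_A^{1/2}\,\big\|\,\omega_A\otimes\sigma\big)\le L\,\tI_\beta(W).
\]
Data processing under the measurement $\{P_j,I-P_j\}$ gives $p_j\le e^{L\Phi_W(\lambda)}\big(\Tr[P_j(\omega_A\otimes\sigma)]\big)^\lambda$. Since $P_j$ and $\omega_A$ are permutation invariant, this trace is unchanged when $\sigma$ is symmetrized. It is therefore at most $vq_j$. Hence
\[
w_jM_j^\lambda\le v^2(2v)^\lambda e^{L\Phi_W(\lambda)}\le2v^3e^{L\Phi_W(\lambda)} .
\]
The cases $\lambda\in\{0,1\}$ follow by continuity.
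\end{proof}

\section{Tests for the targets}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
For $\lambda=0$ take $H_s=I$. Otherwise, let $P$ be an optimal input distribution in \eqref{eq:cap} for $\tI_\beta(T)$, and draw $s$ from $P^{\times m}$. Let $\omega$ be the universal state on $Z^m$, with constant $v$. Define
\[
\widehat T_s=\cP_\omega(T_s),\qquad X_s=\widehat T_s^{\,\beta}\omega^{-\beta},\qquad q=\EE\Tr[\omega X_s]=\EE\Tr\big[\widehat T_s^{\,\beta}\omega^{1-\beta}\big].
\]
The operator $\omega^{1/2}(\EE X_s)\omega^{1/2}$ is permutation invariant with trace $q$. So it is at most $vq\,\omega$, that is, $\EE X_s\le vqI$.

Put $H_s=I+X_s/(vq)$. Then $H_s\ge I$ and $\EE H_s\le2I$. Every string that occurs has probability $e^{-O(m)}$, so also $H_s\le e^{O(m)}I$.

The operators $H_s$, $\widehat T_s$ and $\omega$ commute, and $\beta\kappa\lambda=1-\beta$. Using $H_s\ge X_s/(vq)$ on the support of $\widehat T_s$, we find
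\[
\EE\Tr[T_sH_s^{-\kappa\lambda}]=\EE\Tr[\widehat T_sH_s^{-\kappa\lambda}]\le(vq)^{\kappa\lambda}\,\EE\Tr\big[\widehat T_s^{\,\beta}\omega^{1-\beta}\big]=v^{\kappa\lambda}q^{1/\beta}.
\]
By Proposition~\ref{prop:facts}(ii), applied for each $s$, and the additivity in (iii),
\[
\frac{\log q}{\beta-1}\ge m\,\tI_\beta(T)-2\log v .
\]
Since $(\beta-1)/(\kappa\beta)=-\lambda$, the quantity to be bounded is at most $v^{3\lambda}e^{-m\lambda\tI_\beta(T)}$.
\end{proof}

\section{Messages over noiseless networks}\label{app:box}

We prove Lemma~\ref{lem:box}, first for NS and then for SR.

\subsection{Arbitrary targets}

\paragraph{The box.}
Let $\cI=(\cE\times\{1,\dots,K\})\cup\cD$. Give a slot $(e,t)$ the alphabet size $M_{(e,t)}=\lceil e^{\ell f_e}\rceil+1$, and a target $d$ the size $M_d=\lceil e^{nR_d}\rceil+1$. For each $i\in\cI$, the strategy emits a symbol $x_i$ and receives a symbol $y_i$. For a slot these are the input and the output of the link. For a target, $y_d$ is the message given to $a_d$ and $x_d$ is the estimate emitted by $b_d$.

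Draw an arrow $i\to j$ if $y_i$ is received by the node that emits $x_j$, and before it does so. Call $S\subseteq\cI$ \emph{closed} if every $i\in S$ has an arrow to some $j\in S$. Directed cycles are closed, and so are unions of closed sets. Every set therefore has a largest closed subset, which contains all its cycles.

For $B\subseteq\cI$ let $m(B)=\prod_{i\in B}(M_i-1)$, and define
\[
\Gamma(S)=\min\{m(B):B\subseteq S,\ S\setminus B\text{ contains no directed cycle}\}.
\]
Let $\chi_i(x,y)$ equal $1$ if $x=y$ and $-1/(M_i-1)$ otherwise, so that $\sum_x\chi_i(x,y)=0$. With $\eta=2^{-|\cI|}$, the box is
\begin{equation}\label{eq:box}
N(x|y)=\frac1{\prod_iM_i}\sum_{S\text{ closed}}\eta^{|S|}\,\Gamma(S)\prod_{i\in S}\chi_i(x_i,y_i).
\end{equation}
Only $S=\emptyset$ survives summation over $x$, so $\sum_xN(x|y)=1$.

\paragraph{Positivity.}
Let $A=\{i:x_i=y_i\}$. A closed set $S\subseteq A$ contributes the positive term $\eta^{|S|}\Gamma(S)$ to the sum in \eqref{eq:box}.

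For a closed set $S\not\subseteq A$, let $S'$ be the largest closed subset of $S\cap A$. Removing $S\setminus A$ and then breaking the cycles of $S'$ breaks all cycles of $S$. Hence $\Gamma(S)\le m(S\setminus A)\Gamma(S')$. Also $|S'|<|S|$. The term of $S$ therefore has absolute value
\[
\eta^{|S|}\,\Gamma(S)/m(S\setminus A)\le\eta\cdot\eta^{|S'|}\Gamma(S').
\]
There are fewer than $1/\eta$ such sets $S$. Together they are outweighed by the largest term of a closed subset of $A$, so $N\ge0$.

\paragraph{Non-signaling.}
Write $\chi_i(x_i,y_i)=\sum_z\chi_i(x_i,z)\mathbf 1\{y_i=z\}$. The product for a set $S$ then becomes a sum of products $\prod_{u\in\cV}\varphi_u$, where $\varphi_u$ depends only on the ports of node $u$ and $|\varphi_u|\le1$.

If $u$ has no port in $S$, then $\varphi_u=1$. Otherwise, since $S$ is closed, the last port of $u$ in $S$ is an emission $x_j$, and $\varphi_u$ sums to zero over $x_j$. Consider the local strategy that draws $x_j$ with probability $(1+\varphi_u)/M_j$ given the past, and all other emissions uniformly. Subtracting the fully uniform strategy leaves a positive multiple of $\varphi_u$.

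Hence $N$ is a real linear combination of products of local strategies. The coefficients sum to one because $N$ is normalized. So $N\in\mathrm{NS}$.

\paragraph{Success probability.}
Noiseless links impose $y_i=x_i$ in every slot. For every tuple of messages, the probability that all estimates are correct is thus
\begin{equation}\label{eq:succ}
\frac1{\prod_dM_d}\sum_{S\text{ closed}}\eta^{|S|}\Gamma(S)\ \ge\ \frac{\eta^{|\cI|}\,\Gamma(\cI)}{\prod_dM_d}.
\end{equation}
Here we kept only the largest closed subset of $\cI$, which has the same value of $\Gamma$ as $\cI$.

It remains to bound $\Gamma(\cI)$ by a ranking. Let $B$ attain $\Gamma(\cI)=m(B)$, and let $\cD'=\cD\setminus B$. Since $\cI\setminus B$ is acyclic, we can label the targets in $\cD'$ by $1,\dots,|\cD'|$ so that labels strictly increase along directed paths in $\cI\setminus B$. Let $h_0(u)$ be the largest label of a target in $\cD'$ with sender $u$, or $0$ if there is none. For $1\le t\le K$ set
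\[
h_t(u)=\max\big(\{h_{t-1}(u)\}\cup\{h_{t-1}(a_e):b_e=u,\ (e,t)\notin B\}\big).
\]
Let $d\in\cD'$. If $h_K(b_d)$ is nonzero, it is the label of a target with a directed path to $d$ in $\cI\setminus B$. It is therefore smaller than the label of $d$, which is at most $h_0(a_d)$. As $h_t(u)$ is nondecreasing in $t$, every $d\in\cD'$ descends in every ranking $h_t$.

Each $h_t(u)$ increases at most $|\cD|$ times, so $h_t=h_{t-1}$ in at least $K-|\cV||\cD|$ rounds. In such a round, every link $e$ that descends in $h_t$ has $(e,t)\in B$. Among these rounds, choose the ranking $h$ with the least total $f_e$ on its descending links. Then
\[
\Gamma(\cI)\ge\exp\Big((K-|\cV||\cD|)\,\ell\sum_{e\text{ descends}}f_e\Big)\prod_{d\notin\cD'}(M_d-1).
\]
Use $M_d-1\ge M_d/2$ for $d\notin\cD'$, and $M_d\le3e^{nR_d}$ for $d\in\cD'$. Since all targets in $\cD'$ descend in $h$, the right side of \eqref{eq:succ} is at least
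\[
c\,\exp\Big(-n\Delta(R,f)-\frac nK|\cV||\cD|\sum_ef_e\Big),
\]
with $c>0$ independent of $n$. This proves the NS part of the lemma.

\subsection{Elementary targets}

\paragraph{A common sender or receiver.}
Let $a$ be the common sender. Give link $e$ the capacity $f_e$, add a sink, and join each $b_d$ to it by an edge of capacity $R_d$. By the max-flow min-cut theorem, there is a flow from $a$ that brings rates $R'_d\le R_d$ to the receivers, with
\[
\sum_d(R_d-R'_d)=\max_{U\ni a}\Big\{\sum_{d:\,b_d\notin U}R_d-\sum_{e:\,a_e\in U,\,b_e\notin U}f_e\Big\}\le\Delta(R,f).
\]
The inequality holds because the indicator function of $U\subseteq\cV$ is a ranking.

Decompose the flow into simple paths $\gamma$ with values $g_\gamma$. In each of the first $K-|\cV|$ rounds, launch a fresh symbol from an alphabet of size $\lfloor e^{\ell g_\gamma}\rfloor$ along each path, and forward it one link per round. No link is overloaded, and all symbols arrive in time. Target $d$ thus obtains a noiseless channel with $N_d$ symbols, where $c'e^{(K-|\cV|)\ell R'_d}\le N_d\le e^{nR_d}$ and $c'>0$ does not depend on $n$.

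Write message $d$ as a pair: one part is sent over this channel, and the remainder takes at most $3e^{nR_d}/N_d$ values. The receivers guess the remainders uniformly, which gives the claimed probability. For a common receiver, add a source instead of a sink and argue in the same way.

\paragraph{Two nodes.}
In each direction, merge all messages and send as much as the links allow. The two remainders can be encoded in $\mathbb Z_M$ with $M=O(e^{n\Delta(R,f)})$, because $\Delta(R,f)$ is the larger of the two rate deficits, or zero if there is none.

The nodes share a uniform $z\in\mathbb Z_M$, and each guesses that the other's remainder is $z$ minus its own. Both guesses are right exactly when $z$ is the sum of the remainders, which has probability $1/M$. This completes the proof of Lemma~\ref{lem:box}.\qed

\end{document}
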